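# When Calibration Destabilizes: Exact Thresholds for Orthogonal Projection in Asynchronous Federated Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In asynchronous federated continual learning, a server can protect old tasks by projecting each update off a subspace spanned by the updates of earlier tasks. Existing guarantees treat one task at a time, whereas an asynchronous server mixes several. We ask when the mixture is stable, and answer exactly in two models with fixed subspaces. For strongly convex tasks with condition number $\kappa$, convergence is guaranteed if and only if
$$\Big(\frac{\kappa-1}{\kappa+1}\Big)^2\sum_{t=1}^T\frac{s_t-s_{t-1}}{s_t+s_{t-1}}<1,$$
where $s_t$ is the share of updates coming from the $t$ oldest active tasks. For Gaussian regression tasks with one common distribution and teacher, we determine the high-dimensional phase boundary, the limiting risk on one side, and the growth rate on the other. Projection widens the double-descent peak into a phase of exponential divergence. With $T$ equal tasks, training diverges for all aggregation weights whenever the ratio of samples to parameters lies strictly between $1/\mathcal H_T$ and $\mathcal H_T$, the $T$-th harmonic number. The value $\mathcal H_T$ is within one of the best possible.

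## 1 Introduction

Federated continual learning trains one model on a stream of tasks held by many clients. A common defense against forgetting is to remove from each update its component in a subspace associated with earlier tasks. C²-AFCL (Li et al., 2026) brings this *orthogonal calibration* to the asynchronous setting, where some clients begin new tasks while others are still working on old ones.

However, the convergence theorem for C²-AFCL follows a single task and assumes bounded updates. It leaves out the interaction that asynchrony creates. Late updates move coordinates that the newer tasks may not touch. The newer tasks compensate in the remaining coordinates, which changes the next late update. This leads to our question:

> *When the server mixes calibrated updates from different tasks, does training remain stable?*

It need not, even when all tasks are strongly convex with the same minimizer and the gradients are exact and fresh. Our contributions are as follows:

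- **A worst-case threshold.** For every task mixture we give the critical condition number in closed form. Beyond it, some instance diverges at every step size. We also find the threshold for arbitrary schedules.
- **A typical-case phase transition.** For Gaussian regression, stability is decided by the squared norm of a matrix scaling of the pattern recording which task may update which coordinates. The same quantity determines the risk and the growth rate.
- **A limit on concurrency.** In both models the critical quantity grows logarithmically with the number of equally weighted tasks. In the Gaussian model, no reweighting avoids this growth.

## 2 Background and Related Work

**Projection in continual learning.** Orthogonal gradient descent (Farajtabar et al., 2020), gradient projection memory (Saha et al., 2021) and federated orthogonal training (Bakman et al., 2023) process tasks in sequence. So do the analyses of Bennani et al. (2020) and Evron et al. (2022). Shenaj et al. (2023) introduced asynchronous task arrival. The theory of asynchronous SGD, such as Mishchenko et al. (2022), concerns stale gradients. The instability studied here occurs without staleness.

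**Coupled descent dynamics.** Antonelli (2009) gives sufficient stability conditions for task-priority control, where projectors are built from the full Jacobians of higher-priority tasks. Our subspaces capture only part of each task. Our worst-case proofs use weighted monotonicity (Rosen, 1965), the small-gain principle (Zames, 1966), and block maximum norms (Bertsekas and Tsitsiklis, 1989). The new part is the exact gain of a nested family, together with a matching instance.

**Random linear dynamics.** The one-task case of our risk formula is the isotropic formula of Hastie et al. (2022). Our update matrix is a product of two correlated rectangular matrices. Akemann et al. (2021) determine the spectrum of such products when the correlation is constant. Two-resolvent calculations for non-normal matrices go back to Chalker and Mehlig (1998), and Erdős et al. (2023) treat elliptic matrices with entrywise profiles. Our equations (5) are the known ones for a Gram matrix with a variance profile (Hachem et al., 2007). To our knowledge, the stability boundary of the staircase product arising here has not been determined. The main new step is to show that nesting forces the dominant instability onto the real axis.

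## 3 Problem Formulation and Preliminaries

Tasks $1,\dots,T$ are active at once, listed from oldest to newest, with losses $F^t:\mathbb R^D\to\mathbb R$. In C²-AFCL, $\mathcal P_t$ projects onto the span of the average updates of the tasks before $t$. Put $Q_t=I-\mathcal P_t$. Without SVD truncation these projectors are nested:
$$I=Q_1\succeq Q_2\succeq\dots\succeq Q_T\succeq Q_{T+1}:=0.$$
We allow any such family for which all blocks $E_j=Q_j-Q_{j+1}$ are nonzero. Task $t$ may update block $j$ exactly when $t\le j$. The projectors are held fixed, so the projection drift of Li et al. (2026) is zero.

As in their convergence proof, we model a client's increment as a possibly stale gradient:
$$w_{r+1}=w_r-\eta\sum_{t=1}^T p_{t,r}\,Q_t\nabla F^t(w_{r-\tau_{t,r}}).\tag{1}$$
Here $(p_{t,r})_t$ is a probability vector, $0\le\tau_{t,r}\le\tau$, and $w_r=w_0$ for $r<0$. Unless stated otherwise, the shares are constant: $p_{t,r}=p_t>0$. Write $s_0=0$ and
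$$s_t=\sum_{i\le t}p_i,\qquad S=\sum_t p_tQ_t=\sum_j s_jE_j,\qquad \mathcal G(w)=\sum_t p_tQ_t\nabla F^t(w).$$
For quadratic losses with Hessians $H_t$, the Jacobian of $\mathcal G$ is
$$M=\sum_t p_tQ_tH_t.\tag{2}$$

## 4 Cross-Task Feedback: Mechanism and Mitigation

### 4.1 Divergence with Two Tasks

Let $F^t(w)=\frac12w^\top H_tw$, $p_1=p_2=\frac12$, $Q_2=\mathrm{diag}(0,1)$, and
$$H_1=\begin{pmatrix}1&2\\2&5\end{pmatrix},\qquad H_2=\begin{pmatrix}5&2\\2&1\end{pmatrix},\qquad\text{so that}\qquad M=\frac12\begin{pmatrix}1&2\\4&6\end{pmatrix}.$$
Both losses are strongly convex and minimized at zero. Without projection, (1) is gradient descent on their average. With projection, $\det M<0$, so $I-\eta M$ has an eigenvalue above one for every $\eta>0$.

### 4.2 Removing the Feedback

The usual cascade construction removes the instability, at the cost of one stored vector per active task.

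**Algorithm 1 (Cascaded calibration).**

1. Store a vector $u^t\in\operatorname{ran}Q_t$ for each task.
2. Serve the model $w^t=u^t+\sum_{j<t}E_ju^j$ to the clients of task $t$.
3. When task $t$ reports, set $u^t\leftarrow u^t-\eta Q_t\nabla F^t(w^t)$.

An older task now never sees a newer task's updates. Proposition 5.5 shows that this recovers the result of sequential training.

## 5 Theoretical Analysis

### 5.1 The Worst-Case Threshold

**Assumption 5.1** (Curvature.) Each $F^t$ is $\mu$-strongly convex and $L$-smooth. Put $\kappa=L/\mu$, $\bar L=(L+\mu)/2$ and $\delta=(\kappa-1)/(\kappa+1)$.

**Lemma 5.2** (Gain of a Nested Family.) Let $\Gamma=\max\{\|S^{-1}\sum_tp_tQ_tv_t\|:\|v_t\|\le1\text{ for all }t\}$. Then
$$\Gamma^2=\sum_{t=1}^T\frac{s_t-s_{t-1}}{s_t+s_{t-1}},\qquad\text{and}\qquad \frac2{1+p_1}\le\Gamma^2\le1+\frac12\ln\frac1{p_1}.\tag{3}$$

**Theorem 5.3** (Exact Threshold.) Fix the projectors and shares, and consider losses satisfying Assumption 5.1.

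**(a)** If $\delta\Gamma<1$, then $\mathcal G$ has a unique zero $w^\circ$, which is the common minimizer whenever one exists. Put $\mu'=\bar L(1-\delta\Gamma)$. For $0<\eta\le\mu'p_1/(4L^2(\tau+1))$,
$$\|w_r-w^\circ\|\le p_1^{-1/2}\,(1-\eta\mu'p_1/4)^{r/(2\tau+1)}\,\|w_0-w^\circ\|.$$

**(b)** If $\delta\Gamma>1$, there are quadratic losses minimized at zero, a point $w_0\ne0$, and $\omega>0$ such that, without delays, $w_r=(1+\eta\omega)^rw_0$ for every $\eta>0$.

**(c)** If $\delta\Gamma\ge1$, there are two families of quadratic losses with the same map $\mathcal G$ whose common minimizers are arbitrarily far apart. No method that observes only $\mathcal G$ can solve both.

The proof uses nesting only to evaluate $\Gamma$. With the variational definition of $\Gamma$, the theorem therefore also covers the non-nested projectors produced by SVD truncation.

By (3), guaranteed convergence requires $1-p_1<8\kappa/(\kappa+1)^2$, and it holds if $\ln(1/p_1)<8\kappa/(\kappa-1)^2$. Thus, for large $\kappa$, the critical share of *all newer tasks together* is $(8+o(1))/\kappa$, regardless of $T$.

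**Theorem 5.4** (Arbitrary Schedules.) Suppose Assumption 5.1 holds, the tasks have a common minimizer $w^\star$, there are no delays, and $0<\eta\le1/\bar L$. The iterates are bounded for all such losses and all schedules $(p_{t,r})$ if and only if $\delta\sqrt T\le1$. If $\delta\sqrt T<1$ and $\sum_rp_{1,r}=\infty$, then $w_r\to w^\star$.

**Proposition 5.5** (Cascade.) Suppose Assumption 5.1 holds, $0<\eta\le1/\bar L$, and every task reports fresh gradients infinitely often. For every $\kappa$, Algorithm 1 gives $w^t\to\hat w^t$, where $\hat w^1$ minimizes $F^1$ and $\hat w^t$ minimizes $F^t$ over $\hat w^{t-1}+\operatorname{ran}Q_t$.

### 5.2 The Typical-Case Phase Transition

Theorem 5.3 uses carefully aligned Hessians. We next show that finite samples alone cause divergence.

**Assumption 5.6** (Gaussian Tasks.) Task $t$ has loss
$$F^t(w)=\frac1{2\nu_t}\|X_t(w-w^\star)-\varepsilon_t\|^2.\tag{4}$$
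The entries of $X_t\in\mathbb R^{n_t\times D}$ are $N(0,1/D)$, those of $\varepsilon_t$ are $N(0,\sigma^2)$, and those of $w_0-w^\star$ are $N(0,1)$, all independent. The projectors are deterministic and there are no delays. As $D\to\infty$, with $T$ and $p$ fixed, $n_t/D\to\nu_t>0$ and $\operatorname{rank}(E_j)/D\to\gamma_j>0$.

The quantity $\|w_r-w^\star\|^2/D$ is the excess test error on every task. Put $c_t=p_t/\nu_t$ and $\Lambda=\sum_tp_t(1+\nu_t^{-1/2})^2$. For $z>0$, let $(f,g)$ be the unique positive solution (Lemma B.1) of
$$\frac1{g_j}=z+\sum_{t\le j}p_tf_t,\qquad \frac1{f_t}=1+c_t\sum_{j\ge t}\gamma_jg_j.\tag{5}$$
Define
$$\pi_{tj}(z)=c_tf_tg_j\quad(t\le j),\qquad \Phi(z)=\sum_{t\le j}\nu_t\gamma_j\,\pi_{tj}(z)^2.$$
The array $\pi$ is a Sinkhorn-type scaling of the pattern $\mathbf 1[t\le j]$. Indeed, (5) says that
$$\sum_{t\le j}\nu_t\pi_{tj}=1-zg_j,\qquad \sum_{j\ge t}\gamma_j\pi_{tj}=1-f_t.\tag{6}$$

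**Theorem 5.7** (Phase Transition.) The function $\Phi$ decreases strictly from a finite value $\Phi_0=\Phi(0+)$ to zero. Under Assumption 5.6 with $0<\eta\le1/\Lambda$, for each $r$ the error $\|w_r-w^\star\|^2/D$ converges in probability to a constant $q_r$.

**(a)** If $\Phi_0<1$, then, with $b_j=\lim_{z\downarrow0}zg_j(z)$,
$$\lim_{r\to\infty}q_r=\frac{\sum_{j=1}^T\gamma_jb_j^2+\sigma^2\Phi_0}{1-\Phi_0}.$$

**(b)** If $\Phi_0>1$, then, with $z_*>0$ the solution of $\Phi(z_*)=1$,
$$\limsup_{r\to\infty}q_r^{1/(2r)}=1+\eta z_*>1.$$
This holds even when $\sigma=0$.

For one task, $\Phi_0=\min(\nu_1,1/\nu_1)$, which touches one only at the interpolation peak. With several tasks, it exceeds one on an interval.

**Corollary 5.8** (Equal Tasks.) Let $\nu_t=\nu$ and $\gamma_j=\gamma$ for all $t,j$. Put $\beta=\max(\nu/\gamma,\gamma/\nu)$ and $\mathcal H_T=\sum_{j\le T}1/j$. For all positive shares, $\Phi_0\ge\mathcal H_T/\beta$. For equal shares, with $\alpha_j=1+j(\beta-1)$,
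$$\Phi_0=\beta\sum_{1\le t\le j\le T}\frac1{\alpha_j^2}\prod_{k=t}^{j-1}\Big(1-\frac1{\alpha_k}\Big)^2\le\sum_{j=1}^T\frac1{\alpha_j}.\tag{7}$$
Hence every choice of shares diverges if $\beta<\mathcal H_T$, and equal shares converge if $\beta\ge\mathcal H_T+1$.

Here $\nu/\gamma$ is the ratio of the total sample size to the number of parameters. The divergent phase thus reaches into both the underparameterized and the overparameterized regimes. Proofs are in Appendices A and B.

## 6 Evaluation of the Thresholds

Table 1 evaluates the formulas above. It involves no simulation.

*Table 1: Critical condition numbers, and the Gaussian stability index.*

| Active tasks $T$ | 2 | 3 | 4 | 10 |
|---|---|---|---|---|
| Critical $\kappa$, equal shares | 13.93 | 9.39 | 7.79 | 5.34 |
| Critical $\kappa$, arbitrary schedules | 5.83 | 3.73 | 3.00 | 1.92 |
| $\Phi_0$, equal shares, $\beta=2$ | 7/9 | 35/36 | 101/90 | 1.65 |

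**Worst case.** Equal shares give $\Gamma^2=\sum_{t\le T}1/(2t-1)$. The critical condition number $(\Gamma+1)/(\Gamma-1)$ is therefore $1+(1+o(1))\sqrt{8/\ln T}$.

**Typical case.** With twice as many samples as parameters, or half as many, three concurrent tasks converge and four diverge.

## 7 Conclusion

Mixing orthogonally calibrated updates creates a feedback loop between old and new tasks. We have located the point at which it becomes unstable, both in the worst case and for Gaussian data.

The analysis does not cover subspaces that are re-estimated during training. Theorem 5.7 also needs subspaces of proportional dimension, independent of the active samples. It takes $D\to\infty$ before $r\to\infty$, so it describes the learning curve and makes no claim about eigenvalues at finite $D$.

## References

- Akemann, Byun, Kang. A non-Hermitian generalisation of the Marchenko–Pastur distribution. *Ann. Henri Poincaré*, 2021.
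- Antonelli. Stability analysis for prioritized closed-loop inverse kinematic algorithms for redundant robotic systems. *IEEE Trans. Robotics*, 2009.
- Bakman et al. Federated orthogonal training. Preprint, 2023.
- Bennani, Doan, Sugiyama. Generalisation guarantees for continual learning with orthogonal gradient descent. arXiv:2006.11942, 2020.
- Bertsekas, Tsitsiklis. *Parallel and Distributed Computation*. 1989.
- Chalker, Mehlig. Eigenvector statistics in non-Hermitian random matrix ensembles. *Phys. Rev. Lett.*, 1998.
- Erdős, Krüger, Renfrew. Randomly coupled differential equations with elliptic correlations. *Ann. Appl. Probab.*, 2023.
- Evron et al. How catastrophic can catastrophic forgetting be in linear regression? arXiv:2205.09588, 2022.
- Farajtabar et al. Orthogonal gradient descent for continual learning. *AISTATS*, 2020.
- Hachem, Loubaton, Najim. Deterministic equivalents for certain functionals of large random matrices. *Ann. Appl. Probab.*, 2007.
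- Hastie et al. Surprises in high-dimensional ridgeless least squares interpolation. *Ann. Statist.*, 2022.
- Li et al. C²-AFCL: Cross-task calibration for asynchronous federated continual learning. 2026.
- Mishchenko et al. Asynchronous SGD beats minibatch SGD under arbitrary delays. arXiv:2206.07638, 2022.
- Newman. A simple proof of Wiener's 1/f theorem. *Proc. AMS*, 1975.
- Rosen. Existence and uniqueness of equilibrium points for concave n-person games. *Econometrica*, 1965.
- Saha, Garg, Roy. Gradient projection memory for continual learning. *ICLR*, 2021.
- Shenaj et al. Asynchronous federated continual learning. *CVPR Workshops*, 2023.
- Zames. On the input-output stability of time-varying nonlinear feedback systems. *IEEE Trans. Automat. Control*, 1966.

## A Proofs for the Worst-Case Analysis

We use the standard fact that, under Assumption 5.1, $w\mapsto w-\eta\nabla F^t(w)$ is $(1-\eta\mu)$-Lipschitz for $0<\eta\le1/\bar L$. In particular, $\varphi_t(w)=w-\nabla F^t(w)/\bar L$ is $\delta$-Lipschitz.

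*Proof of Lemma 5.2.* By duality, $\Gamma=\max_{\|y\|=1}\sum_tp_t\ell_t$, where $\ell_t=\|Q_tS^{-1}y\|$. Nesting gives $S^2=\sum_t(s_t^2-s_{t-1}^2)Q_t$, so $\sum_t(s_t^2-s_{t-1}^2)\ell_t^2=1$. By Cauchy–Schwarz,
$$\Big(\sum_tp_t\ell_t\Big)^2\le\sum_t\frac{p_t^2}{s_t^2-s_{t-1}^2}=\sum_t\frac{s_t-s_{t-1}}{s_t+s_{t-1}}.$$
Equality holds for $\ell_t\propto1/(s_t+s_{t-1})$. This sequence is decreasing. It is therefore attained by choosing $\|E_tS^{-1}y\|^2=\ell_t^2-\ell_{t+1}^2$, with $\ell_{T+1}=0$.

The first summand in (3) is one. The others equal $\tanh(\frac12\ln(s_t/s_{t-1}))$, and their arguments add up to $\frac12\ln(1/p_1)$. The two bounds follow from subadditivity of $\tanh$ on $[0,\infty)$ and from $\tanh x\le x$. ∎

*Proof of Theorem 5.3(a).* We have $S^{-1}\mathcal G(w)=\bar L(w-\Psi(w))$, where $\Psi=S^{-1}\sum_tp_tQ_t\varphi_t$ is $\delta\Gamma$-Lipschitz. Hence $\Psi$ has a unique fixed point $w^\circ$, and
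$$\langle w-w^\circ,S^{-1}\mathcal G(w)\rangle\ge\mu'\|w-w^\circ\|^2.$$
Put $\|x\|_*^2=\langle x,S^{-1}x\rangle$. Since $p_1I\preceq S\preceq I$, we have $\|x\|\le\|x\|_*\le p_1^{-1/2}\|x\|$. Cauchy–Schwarz gives $\sum_tp_t\langle Q_ty,v_t\rangle\le\langle y,Sy\rangle^{1/2}\max_t\|v_t\|$. By duality,
$$\Big\|\sum_tp_tQ_tv_t\Big\|_*\le\max_t\|v_t\|.\tag{8}$$
Let $x_r=w_r-w^\circ$. By (8), $\|\mathcal G(w_r)\|_*=\|\mathcal G(w_r)-\mathcal G(w^\circ)\|_*\le L\|x_r\|$. Therefore
$$\|x_r-\eta\mathcal G(w_r)\|_*^2\le\|x_r\|_*^2-(2\eta\mu'-\eta^2L^2)\|x_r\|^2\le(1-\eta\mu'p_1)\|x_r\|_*^2.$$
Let $m_r=\max_{r-2\tau\le i\le r}\|x_i\|_*$. By (8) and $\mathcal G(w^\circ)=0$, each of the previous $\tau$ steps has length at most $\eta Lm_r$. So staleness changes the current step by at most $\eta^2L^2\tau m_r$ in the norm $\|\cdot\|_*$. Thus
$$\|x_{r+1}\|_*\le(1-\eta\mu'p_1/2+\eta^2L^2\tau)\,m_r\le(1-\eta\mu'p_1/4)\,m_r,$$
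and induction gives the stated bound. ∎

*Proof of Theorem 5.3(b) and (c).* For $u\ge0$, define $\Gamma(u)$ like $\Gamma$, with $(uI+S)^{-1}$ in place of $S^{-1}$. It is continuous in $u$. By convexity, the maximum is attained at unit vectors $v_t$.

Suppose $\delta\Gamma(u)\ge1$, and define the unit vector
$$x=\Gamma(u)^{-1}(uI+S)^{-1}\sum_tp_tQ_tv_t.$$
Let $J_t$ be a symmetric orthogonal matrix with $J_tx=v_t$, namely a reflection or the identity. Then $H_t=\bar L(I-J_t/\Gamma(u))$ has spectrum in $[\mu,L]$, and
$$Mx=\bar L\big(Sx-(uI+S)x\big)=-\bar Lux.$$
If $\delta\Gamma>1$, we may take $u>0$, which proves (b) with $w_0=x$ and $\omega=\bar Lu$. For (c), take $u=0$. The losses $\frac12(w-ax)^\top H_t(w-ax)$ then give $\mathcal G(w)=Mw$ for every $a\in\mathbb R$. ∎

*Proof of Theorem 5.4.* Let $x_r=w_r-w^\star$, $m_r=\max_j\|E_jx_r\|$ and $a_{j,r}=\eta\bar L\sum_{t\le j}p_{t,r}\in[0,1]$. Since $\varphi_t(w^\star)=w^\star$,
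$$E_jx_{r+1}=(1-a_{j,r})E_jx_r+\eta\bar L\sum_{t\le j}p_{t,r}E_j\big(\varphi_t(w_r)-\varphi_t(w^\star)\big).$$
Hence $\|E_jx_{r+1}\|\le(1-a_{j,r})\|E_jx_r\|+a_{j,r}\delta\sqrt T\,m_r$. If $\delta\sqrt T\le1$, then $m_r$ decreases to a limit $m$. If also $\sum_rp_{1,r}=\infty$, then $\sum_ra_{j,r}=\infty$, and so $\limsup_r\|E_jx_r\|\le\delta\sqrt T\,m$ for each $j$. When $\delta\sqrt T<1$, this forces $m=0$.

Conversely, the shares $p_t\propto a^t$ give $\Gamma^2\to T$ as $a\to\infty$. So Theorem 5.3(b) applies whenever $\delta\sqrt T>1$. ∎

*Proof of Proposition 5.5.* We use induction on $t$. The vector $\mathcal P_t(w^t-\hat w^t)$ is zero for $t=1$. For $t>1$ it equals $\mathcal P_t(w^{t-1}-\hat w^{t-1})$, which tends to zero. Since $Q_t\nabla F^t(\hat w^t)=0$, an update of task $t$ replaces $e=\|u^t-Q_t\hat w^t\|$ by at most
$$(1-\eta\mu)\|w^t-\hat w^t\|\le(1-\eta\mu)(e+o(1)).$$
Other updates leave $u^t$ unchanged. Hence $e\to0$. ∎

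## B Proofs for the Gaussian Model

### B.1 The High-Dimensional Limit

By rotational invariance, we may take the $E_j$ to be coordinate projections.

We first absorb the noise. If $\sigma>0$, add a block $j=0$ of $\lceil\sigma^2D\rceil$ coordinates that no task updates. Give it fresh Gaussian feature columns $X^0$ and an independent error vector $e^0$, uniform on the sphere of radius $\sigma\sqrt D$. Then $-X^0e^0$ has the law of the noise, and we use it as the noise. Set $\gamma_0=\sigma^2$ and $g_0=1/z$.

Let $X$ be the stacked, extended data matrix. For a row $i$ in task $t$ and a column $a$ in block $j$, put $C_{ia}=c_t\mathbf 1[t\le j]$. Let $Z=C\circ X$ be the entrywise product. The extended error $e_r=(e^0,w_r-w^\star)$ then satisfies
$$e_r=A^re_0,\qquad A=I-\eta Z^\top X.$$
We give arrays the inner product $\langle\pi,\pi'\rangle=\sum_{t\le j}\nu_t\gamma_j\pi_{tj}\overline{\pi'_{tj}}$, so that $\Phi(z)=\|\pi(z)\|^2$.

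**Lemma B.1.** For each $z>0$, system (5) has a unique positive solution. There are probability measures $\xi_j,\tilde\xi_t$ on $[0,\Lambda]$ such that
$$g_j(z)=\int\frac{\xi_j(d\lambda)}{z+\lambda},\qquad f_t(z)=\int\frac{z\,\tilde\xi_t(d\lambda)}{z+\lambda}.\tag{9}$$
Moreover, with $G(z)=(zI+Z^\top X)^{-1}$, for all sufficiently large real $z,z'$,
$$\frac1D\operatorname{tr}G(z)G(z')^\top\to\frac{\sum_{j\ge0}\gamma_jg_j(z)g_j(z')}{1-\langle\pi(z),\pi(z')\rangle}\quad\text{in probability.}\tag{10}$$

*Proof.* **Uniqueness.** Suppose two positive solutions have $a=\max_jg_j/g_j'>1$. The second equation in (5) gives $f_t>f_t'/a$ for all $t$. The first then gives $g_j<ag_j'$ for all $j$, a contradiction.

**Leave-one-out identities.** Let $Y=\sqrt C\circ X$. There is a constant $C_0$ such that $X$, $Y$ and $Z$ have norm at most $C_0$ with probability tending to one. We work on this event and fix $z,z'\ge4C_0^2$. Put
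$$R=(I+XZ^\top/z)^{-1}=I-XGZ^\top,\qquad N=XG=RX/z.$$
Write $x_i^\top,\tilde x_i^\top$ for the rows of $X,Z$, and $X_a,Z_a$ for their columns. A superscript $(i)$ or $(a)$ means that the indicated row or column of both $X$ and $Z$ has been set to zero. The Sherman–Morrison formula, together with $zG=I-Z^\top N$, gives
$$R_{ii}^{-1}=1+x_i^\top G^{(i)}\tilde x_i,\qquad N_{i\cdot}=R_{ii}\,x_i^\top G^{(i)},\tag{11}$$
$$G_{aa}^{-1}=z+Z_a^\top R^{(a)}X_a,\qquad G_{a\cdot}=G_{aa}\big(\mathbf e_a^\top-Z_a^\top N^{(a)}\big).\tag{12}$$
Here $\mathbf e_a$ is the coordinate vector, and $N^{(a)}\mathbf e_a=0$.

We use two standard estimates.

- Let $v\sim N(0,I/D)$ have dimension $O(D)$, and let $U$ be an independent matrix of bounded norm. By the Hanson–Wright inequality, $|v^\top Uv-D^{-1}\operatorname{tr}U|\le D^{-1/4}$ except with probability $2e^{-\Omega(\sqrt D)}$. We apply this conditionally on the reduced matrices, whose norms do not exceed those of the full ones.
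- Zeroing one row or column changes $G$, $R$ and $N$ by matrices of bounded rank and norm. It therefore changes the normalized traces below by $O(1/D)$.

By a union bound, all the $o(1)$ terms below are uniform in $i$ and $a$, with probability tending to one.

**One resolvent.** Let $\bar g_j$ and $\bar f_t$ be the averages of $G_{aa}$ over block $j$ and of $R_{ii}$ over task $t$. The first identities in (11) and (12) give
$$R_{ii}^{-1}=1+c_t\sum_{j\ge t}\gamma_j\bar g_j+o(1),\qquad G_{aa}^{-1}=z+\sum_{t\le j}p_t\bar f_t+o(1).$$
The Neumann series shows that $zG_{aa}$ and $R_{ii}$ lie in $[2/3,4/3]$. So $(\bar f,\bar g)$ stays in a compact set of positive vectors and solves (5) up to $o(1)$. By compactness and uniqueness, a positive solution exists, and $R_{ii}\to f_t$ and $G_{aa}\to g_j$.

This argument uses only the product of the entrywise profiles of the two factors. It therefore applies to $Y^\top Y$ and gives the same limits. There the block averages have the form (9), with block-averaged spectral measures of $Y^\top Y$ and $YY^\top$. Also, $Y^\top Y$ is $\sum_tc_tQ_tX_t^\top X_tQ_t$ padded with zeros. Since $\|X_t\|\to1+\sqrt{\nu_t}$, its norm is at most $\Lambda+o(1)$.

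Pass to a subsequence along which these statements hold almost surely for all rational $z\ge4C_0^2$, and take weak limits of the spectral measures. This yields measures on $[0,\Lambda]$ for which (9) solves (5) at those $z$. By analytic continuation, it solves (5) on $\mathbb C\setminus[-\Lambda,0]$. It is positive for all $z>0$.

**Two resolvents.** Let $K$ be the left side of (10), and let primes denote evaluation at $z'$. The second identities in (11) and (12) give
$$(NN'^\top)_{ii}=f_tf_t'K+o(1),$$
$$(GG'^\top)_{aa}=g_jg_j'\Big(1+\frac1D\sum_iC_{ia}^2(NN'^\top)_{ii}\Big)+o(1).$$
Summing over $a$ gives $K=\sum_j\gamma_jg_jg_j'+\langle\pi,\pi'\rangle K+o(1)$. Since $\pi(z)=O(1/z)$, this proves (10). ∎

### B.2 Nesting Forces the Instability onto the Real Axis

**Lemma B.2.** For $t\le k$, there is a finite nonnegative measure $\chi_{tk}$ on $[0,\Lambda]$ such that
$$B_{tk}(z):=\sum_{j=t}^k\gamma_j\pi_{tj}(z)=\int\frac{\chi_{tk}(d\lambda)}{z+\lambda}.$$

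*Proof.* Let $\operatorname{Im}z>0$. By (9), $\theta_j=\arg(1/g_j)$ lies in $(0,\pi)$. We show by backward induction that $\theta_1\ge\dots\ge\theta_T$.

Suppose $t\ge2$ and $\theta_t\ge\dots\ge\theta_T$. By (5), $1/f_t$ is a positive combination of numbers with arguments in $[-\theta_t,0]$. Hence $\arg f_t\in[0,\theta_t]$. Since $1/g_{t-1}=1/g_t-p_tf_t$,
$$\operatorname{Im}(e^{-i\theta_t}/g_{t-1})=-p_t\operatorname{Im}(e^{-i\theta_t}f_t)\ge0.$$
Thus $\theta_{t-1}\ge\theta_t$.

Now write $B_{tk}=u/(u+v)$, where
$$u=c_t\sum_{j=t}^k\gamma_jg_j,\qquad v=1+c_t\sum_{j>k}\gamma_jg_j.$$
The ordering gives $\arg u\in[-\theta_t,-\theta_k]$ and $\arg v\in[-\theta_k,0]$. Hence $\operatorname{Im}B_{tk}=\operatorname{Im}(u\bar v)/|u+v|^2\le0$.

So $B_{tk}$ is analytic off $[-\Lambda,0]$, is real on the rest of the real axis, is $O(1/z)$ at infinity, and has nonpositive imaginary part on the upper half-plane. By the Nevanlinna representation theorem, every such function has the stated form. ∎

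We now change variables by $z=(1-\zeta)/(\eta\zeta)$ and write $\pi[\zeta]=\pi(z)$. Put $y=1-\eta\lambda$, which lies in $[0,1]$ for $\lambda\in[0,\Lambda]$. Then
$$\frac1{z+\lambda}=\frac{\eta\zeta}{1-\zeta y}.$$
Thus $\pi[\zeta]=\sum_{l\ge1}\hat\pi(l)\zeta^l$ is analytic in the unit disc and has real coefficients. The coefficients of $B_{tk}$ are $\eta\int y^{l-1}d\chi_{tk}\ge0$, and they sum to at most one by (6). Since $\gamma_j\pi_{tj}=B_{tj}-B_{t,j-1}$, with $B_{t,t-1}=0$, we obtain
$$\sum_l\|\hat\pi(l)\|<\infty.\tag{13}$$
In particular, $\pi(0+)=\pi[1]$ exists and $\Phi_0$ is finite.

**Lemma B.3.** For $0<\rho<1$, $\max_{|\zeta|=\rho}\|\pi[\zeta]\|=\|\pi[\rho]\|$.

*Proof.* Expand $\|\pi[\rho e^{i\theta}]\|^2=a_0+2\sum_{m\ge1}a_m\cos m\theta$, where
$$a_m=\rho^m\sum_l\rho^{2l}\langle\hat\pi(l+m),\hat\pi(l)\rangle.$$
Sum by parts in $j$, with $\pi_{t,T+1}=0$, and apply Lemma B.2 to the partial sums of $\hat\pi(l+m)$. For $m\ge1$ this gives
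$$a_m=\eta\rho^m\sum_{t\le k}\nu_t\int y^{m-1}\big(\pi_{tk}[\rho^2y]-\pi_{t,k+1}[\rho^2y]\big)\,\chi_{tk}(d\lambda).$$
For $z>0$, (5) gives $g_1\ge\dots\ge g_T>0$. So the integrand is nonnegative, every $a_m$ is nonnegative, and the maximum is attained at $\theta=0$. ∎

By the maximum principle for $\pi[\zeta]/\zeta$, the positive function $\|\pi[\rho]\|/\rho$ is nondecreasing. Hence $\Phi$ is strictly decreasing in $z$. It tends to zero because $\pi[0]=0$.

### B.3 Completing the Proofs

*Proof of Theorem 5.7.* Define
$$h_j[\zeta]=\frac{g_j(z)}{\eta\zeta}=\int\frac{\xi_j(d\lambda)}{1-\zeta y},\qquad \|h\|^2=\sum_{j\ge0}\gamma_j|h_j|^2,$$
where $\xi_0$ is the point mass at zero. Consider the Hilbert-space-valued functions
$$W[\zeta]=\bigoplus_{k\ge0}\pi[\zeta]^{\otimes k},\qquad V[\zeta]=h[\zeta]\otimes W[\zeta].$$
They are analytic on the part of the unit disc where $\|\pi[\zeta]\|<1$. Since $(I-\zeta A)^{-1}=G(z)/(\eta\zeta)$, equation (10) says that, for small $\zeta,\zeta'>0$,
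$$\frac1D\operatorname{tr}\big[(I-\zeta A)^{-1}(I-\zeta'A^\top)^{-1}\big]\to\langle V[\zeta],V[\zeta']\rangle.$$
On the norm event of Lemma B.1, the left side is analytic and uniformly bounded on a fixed polydisc about the origin. By Vitali's theorem, applied along almost surely convergent subsequences, its Taylor coefficients converge in probability. In particular, $D^{-1}\|A^r\|_F^2\to\|\hat V(r)\|^2$.

The vector $e_0$ is within $o(\sqrt D)$ of a standard Gaussian vector independent of $A$. So $\|e_r\|^2/D$ has the same limit, and
$$q_r=\|\hat V(r)\|^2-\sigma^2.\tag{14}$$

**(b)** Put $\rho_*=1/(1+\eta z_*)$, so that $\|\pi[\rho_*]\|=1$. By Lemma B.3 and strict monotonicity, $V$ is analytic for $|\zeta|<\rho_*$. As $\rho\uparrow\rho_*$,
$$\|V[\rho]\|^2=\frac{\|h[\rho]\|^2}{1-\|\pi[\rho]\|^2}\to\infty.$$
The radius of convergence of $V$ is therefore exactly $\rho_*$. The Cauchy–Hadamard formula and (14) prove (b).

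**(a)** We use a splitting argument in the spirit of Newman's (1975) proof of Wiener's lemma. Let $\|\cdot\|_1$ denote the sum of the norms of the Taylor coefficients. It is submultiplicative under tensor products.

Choose $\epsilon>0$ with $\sqrt{\Phi_0}+2\epsilon<1$. By (13), we can write $\pi=P+U$, where $P$ is a polynomial of some degree $m$ and $\|U\|_1\le\epsilon$. By Lemma B.3 and continuity, $\|P\|\le\sqrt{\Phi_0}+\epsilon$ on the unit circle. Cauchy–Schwarz and Parseval then give
$$\|P^{\otimes l}\|_1\le\sqrt{lm+1}\,(\sqrt{\Phi_0}+\epsilon)^l.$$
Permuting tensor factors is an isometry, so expanding $(P+U)^{\otimes k}$ yields
$$\|\pi^{\otimes k}\|_1\le\sqrt{km+1}\,(\sqrt{\Phi_0}+2\epsilon)^k.$$
Hence $\|W\|_1<\infty$.

The coefficients $\hat h_j(r)=\int y^r\,d\xi_j$ are bounded and tend to $\xi_j(\{0\})=b_j$, where $b_0=1$. By dominated convergence,
$$\hat V(r)=\sum_{l\le r}\hat h(r-l)\otimes\hat W(l)\to b\otimes W[1].$$
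The limit has squared norm $(\sigma^2+\sum_{j\ge1}\gamma_jb_j^2)/(1-\Phi_0)$. With (14), this proves (a). ∎

*Proof of Corollary 5.8.* Below, $\pi$ and $f$ denote their limits as $z\downarrow0$ unless an argument is shown.

**Lower bound for $\nu\ge\gamma$.** We claim that $b_j=0$ for all $j\ge1$. Otherwise, let $k$ be the largest index with $b_k>0$. Since $\pi_{tk}(z)$ is bounded, $f_t(z)=O(z)$ for $t\le k$. It follows that $\pi_{tj}=0$ whenever $t\le k<j$. Then (6) gives
$$k\nu=\sum_{t\le j\le k}\nu\gamma\pi_{tj}=\gamma\sum_{j=1}^k(1-b_j)<k\gamma,$$
a contradiction. So $\sum_{t\le j}\nu\pi_{tj}=1$ for every $j$. Cauchy–Schwarz now gives $\Phi_0\ge\sum_j\gamma/(j\nu)=\mathcal H_T/\beta$.

**Lower bound for $\nu\le\gamma$.** We claim that $f_t=0$ for all $t$. Otherwise, let $k$ be the smallest index with $f_k>0$. Then $g_j(z)$ is bounded for $j\ge k$. So $b_j=0$ for $j\ge k$, and $\pi_{tj}=0$ whenever $t<k\le j$. Then (6) gives
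$$(T-k+1)\gamma=\nu\sum_{t\ge k}(1-f_t)<(T-k+1)\nu,$$
a contradiction. So $\sum_{j\ge t}\gamma\pi_{tj}=1$ for every $t$, and Cauchy–Schwarz again gives $\Phi_0\ge\mathcal H_T/\beta$.

**Equal shares.** Now $c_t=c$ for all $t$. In the variables $f_t(z)$ and $zg_j(z)$, system (5) is invariant under exchanging the two families, exchanging $\nu$ and $\gamma$, and reversing the indices. This leaves $\Phi$ unchanged, so we may assume $\nu\ge\gamma$.

For $t\le j$, put $\ell_{tj}(z)=1-\gamma\sum_{k=t}^{j-1}\pi_{tk}(z)$. By (5) and (6), $\ell_{tj}(z)=f_t(z)/f_j(z)$. Hence, for $z>0$ and also in the limit,
$$\pi_{tj}=\ell_{tj}\pi_{jj},\qquad \ell_{t,j+1}=\ell_{tj}(1-\gamma\pi_{jj}),\qquad \ell_{tt}=1.$$
In the limit, every column sum $\sum_{t\le k}\nu\pi_{tk}$ equals one. Therefore $\sum_{t\le j}\nu\ell_{tj}=j\nu-(j-1)\gamma=\gamma\alpha_j$, which gives $\pi_{jj}=1/(\gamma\alpha_j)$. The formula in (7) follows.

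Finally, $\pi_{tj}\le\pi_{jj}$ gives $\Phi_0\le\sum_j\gamma\pi_{jj}=\sum_j1/\alpha_j$. For $\beta>1$ this is less than $\mathcal H_T/(\beta-1)$, so $\Phi_0<1$ whenever $\beta\ge\mathcal H_T+1$. ∎
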